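# Trajectory-Restricted Smoothness and Dimension-Free Acceleration for Convex Problems with Gaussian Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard complexity bounds for minimizing $\frac12\|Ax-b\|^2+g(x)$ contain the smoothness constant $\|A\|^2$. For $n$ Gaussian samples in dimension $d$, this constant can exceed its population counterpart $\Lambda=\|\mathbb E A^\top A\|$ by a factor of $d/n$. Restricted smoothness removes that factor, but it has so far required sparsity or similar structure, together with enough samples to exploit it. We show that no structure is needed. For every convex $g$ and all $n$ and $d$, a dual conjugate gradient method reaches accuracy $\varepsilon\Lambda R^2$ with $\tilde O(\varepsilon^{-1/2})$ matrix–vector products, where $R$ bounds the size of a solution and of its fitted values. The bound does not involve $n$ or $d$, even logarithmically, and it is optimal up to logarithms. The population constant likewise replaces the operator norm for general convex losses, for linearly constrained convex programs, and in the accelerated rate under restricted quadratic growth. The proof combines a containment result, valid for every regularizer, with a second-order analogue of Dvoretzky's theorem.

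## 1 Introduction

The speed of a first-order method on the composite problem
$$F(x)=\tfrac12\|Ax-b\|^2+g(x),\qquad A\in\mathbb R^{n\times d},$$
is governed by two constants. A growth constant determines whether convergence is linear. The smoothness constant $L=\|A\|^2$ sets the step size and enters every rate, linear or not. In high dimension $L$ is large. If $A$ has independent $N(0,1/n)$ entries, then $A$ nearly preserves the length of any fixed vector, yet $L\approx(1+\sqrt{d/n})^2$.

Chaudhry, Monod and Yano (2026) argue that both constants should be measured only on the region that the algorithm visits. For the LASSO, they observe that the smoothness constant drops to order one once a sparse support has been identified. They ask for probabilistic results that confine trajectories to favorable regions, and for algorithms that exploit such regions. Their argument gives no such improvement before identification, for dense solutions, or for regularizers without an active manifold.

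In this paper, we show that for Gaussian data the improvement is available for **every convex regularizer**, from the first iteration and at every sample size. We give a method that attains the accelerated rate
$$F(x_k)-F^*\le \tilde O\!\left(\frac{\Lambda\|x^*\|^2+\|Ax^*\|^2}{k^2}\right),\qquad \Lambda=\|\mathbb E A^\top A\|,$$
after $k$ products with $A$ and $A^\top$. The classical bound has $\|A\|^2\|x^*\|^2$ in the numerator. We assume no sparsity, separability, strict complementarity or uniqueness. The result extends to general losses and constraints, and so covers basis pursuit for any norm and semidefinite programs with Gaussian constraints.

Two facts drive the proof. First, a convex set of large Gaussian width can fit the data exactly. Hence the sublevel sets of the regularizer that lie *below* the optimal value have small width, and our method visits only these sets. Second, although the dual objective remains badly curved along rays through the origin, its curvature along great circles is dimension-free. A subspace search handles the radial direction without any further product with $A$.

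Section 2 reviews earlier work and fixes the model. Section 3 presents the method, the main theorem, its consequence under quadratic growth, and a lower bound. Section 4 treats regression, support vector machines (SVMs) and general losses. Section 5 discusses limitations and open problems.

## 2 Background

### 2.1 Related Work

**Worst-Case Rates.** Accelerated proximal gradient (Beck and Teboulle, 2009), smoothing (Nesterov, 2005) and primal–dual methods (Chambolle and Pock, 2011) have complexity proportional to $\|A\|$. This is unavoidable for worst-case matrices (Nemirovsky, 1992). For isotropic Gaussian data with $d\ge n$, acceleration needs $O(\sqrt{d/n}\,\varepsilon^{-1/2})$ products. The conditional gradient method avoids the dimension when the constraint set has small Gaussian width, but its bound is $O(\varepsilon^{-1})$ (Jaggi, 2013).

**High-Dimensional Statistics and Restricted Smoothness.** Agarwal, Negahban and Wainwright (2012) obtain dimension-free rates up to statistical precision for decomposable regularizers. Xiao and Zhang (2013) reach the exact LASSO solution under sparse eigenvalue conditions. The closest work is that of Oymak, Recht and Soltanolkotabi (2018), who treat arbitrary constraint sets. Their dimension-free rate requires four times the sample size of the recovery threshold, and it gives convergence to a noise-level ball around the signal. Nearer the threshold, their rate is $1-O(n/d)$. State evolution for approximate message passing (Bayati and Montanari, 2011; Berthier, Montanari and Nguyen, 2020) allows general denoisers, with the aspect ratio and the number of iterations fixed as $n\to\infty$.

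**Other Ways to Avoid the Operator Norm.** For *separable* $g$, accelerated coordinate methods achieve arithmetic costs comparable to ours without any randomness in $A$ (Fercoq and Richtárik, 2015; Shalev-Shwartz and Zhang, 2016). They make $d$ sequential column updates per pass, and they do not cover spectral penalties or general constraints. Average-case acceleration (Pedregosa and Scieur, 2020) concerns quadratic objectives.

**Techniques.** Our algorithm is a restarted form of the conjugate gradient method of Nemirovski (1982), applied to a smoothed dual; see also Narkiss and Zibulevsky (2005). The new ingredient is the analysis. It uses the Maurey–Pisier rotation (Pisier, 1986) and a Gaussian change of variables, close in spirit to the Steiner formula argument of McCoy and Tropp (2014).

### 2.2 Problem Setup

Norms are Euclidean or operator norms, and $\Pi_U$, $\Pi_U^\perp$ are the projections onto a subspace $U$ and its complement. The letters $C,c$ denote absolute constants. The notation $\tilde O$ hides logarithms of the accuracy and of ratios of scale parameters, but never $n$ or $d$.

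**Assumption 1 (Gaussian Data).**

1. $A=M+n^{-1/2}GQ$, where $G\in\mathbb R^{n\times d}$ has independent standard normal entries and $M,Q$ are deterministic.
2. $\mathbb EA^\top A=M^\top M+Q^\top Q\preceq\Lambda I$.
3. The vector $b$ and the proper closed convex function $g$ are deterministic.

Thus the rows of $A$ have arbitrary means and a common covariance. An algorithm knows $b$, $g$ and $\Lambda$, but not $M$ or $Q$. Its cost is the number of products $Ax$ and $A^\top y$ that it computes.

For any convex regularizer and any minimizer $x^*$, the optimality condition gives
$$F(x)-F^*\ge\tfrac12\|A(x-x^*)\|^2.\tag{1}$$

### 2.3 Two Gaussian Facts

The *Gaussian width* of a set $\mathcal S\subset\mathbb R^d$ is $w(\mathcal S)=\mathbb E\sup_{v\in\mathcal S}\langle Z,v\rangle$, with $Z\sim N(0,I_d)$. The following form of Dvoretzky's theorem combines the Chevet–Gordon inequalities (Gordon, 1985) with Gaussian concentration.

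**Lemma 1 (Chevet–Gordon).** *Let $\mathcal S$ be a nonempty subset of the unit ball. With probability at least $1-2e^{-u^2/2}$,*
$$\Big|\sup_{v\in\mathcal S}\langle e,Gv\rangle-w(\mathcal S)\Big|\le\sqrt n+u\quad\text{for all unit vectors }e\in\mathbb R^n.$$

The second fact is that Assumption 1 survives conditioning on earlier products. It rests on the conditioning technique of Bolthausen (2014).

**Lemma 2 (Conditioning).** *Suppose at most $n/2$ products $Ax_j$ and $A^\top y_i$ are computed adaptively, and let $U=\operatorname{span}\{y_i\}$. Condition on all $GQx_j$ and $G^\top y_i$. Outside an event of probability $e^{-n/2}$, the map $\Pi_U^\perp A:\mathbb R^d\to U^\perp$ satisfies parts 1 and 2 of Assumption 1, with $n-\dim U$ rows and constant $17\Lambda$.*

*Proof.* Let $W=\operatorname{span}\{Qx_j\}$. Conditionally, the block $\Pi_U^\perp G\Pi_W^\perp$ is standard Gaussian and the rest of $G$ is fixed. The new mean is $\Pi_U^\perp M+n^{-1/2}\Pi_U^\perp G\Pi_WQ$, and the new covariance factor has norm at most $\sqrt\Lambda$.

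Orthonormalize the vectors $Qx_j$ in order, obtaining $q_j$. Let $U_j\subseteq U$ be the span of the $y_i$ used before $x_j$. Given the past, $\Pi_{U_j}^\perp Gq_j$ is standard Gaussian in $U_j^\perp$. We may therefore write it as $\Pi^\perp_{U_j}\gamma_j$, with $\gamma_j\sim N(0,I_n)$ independent. Hence $\|\Pi_U^\perp G\Pi_W\|\le\|[\gamma_1,\gamma_2,\dots]\|\le3\sqrt n$, except with probability $e^{-n/2}$. The new mean then has norm at most $4\sqrt\Lambda$. ∎

In particular, $b$ and $g$ may depend on $A$ through its action on at most $n/2$ fixed directions, which need not be known to the algorithm. This covers planted signals and multi-index labels.

## 3 Restricted Smoothness for Every Convex Regularizer

### 3.1 The Method and the Main Theorem

Fix $R>0$ such that $\operatorname{dom}g$ meets the ball $\|x\|\le R$. Fix also
$$\varepsilon\in(0,\tfrac12],\qquad \ell\ge\log\frac{2+\|b\|/(\sqrt\Lambda R)}{\varepsilon}.$$

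**Theorem 1 (Dimension-Free Acceleration).** *Under Assumption 1, the method below computes at most $C\ell^2/\sqrt\varepsilon$ products. With probability at least $1-e^{-n\ell}$, its output $\hat x$ satisfies*
$$F(\hat x)\le F(x^\circ)+\varepsilon\Lambda R^2$$
*for every $x^\circ$ with $\|x^\circ\|\le R$ and $\|Ax^\circ\|\le\sqrt\Lambda R$.*

The point $x^\circ$ may depend on $A$, so it may be a minimizer of $F$.

In Sections 3.1–3.4 we rescale so that $\Lambda=R=1$. Since $\ell>1$, we may also assume that $\ell$ exceeds a large absolute constant. Define
$$h(x)=\begin{cases}g(x)+\frac\varepsilon2\|x\|^2,&\|x\|\le1,\\+\infty,&\text{otherwise,}\end{cases}\qquad F_\varepsilon(x)=\tfrac12\|Ax-b\|^2+h(x).$$
Let $x_\varepsilon$ minimize $F_\varepsilon$, with value $F_\varepsilon^*$. Writing $h^*$ for the conjugate of $h$, the dual objective is
$$\psi(y)=\tfrac12\|y\|^2-\langle b,y\rangle+h^*(A^\top y).$$
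It is $1$-strongly convex, and its minimum $-F_\varepsilon^*$ is attained at $y^*=b-Ax_\varepsilon$. The point $x(y)=\nabla h^*(A^\top y)$ is a proximal step for $g$ restricted to the unit ball. Direct computation gives
$$\nabla\psi(y)=y+Ax(y)-b,\qquad F_\varepsilon(x(y))+\psi(y)=\tfrac12\|\nabla\psi(y)\|^2.\tag{2}$$

**The Method.** For linear subspaces $V_k\subseteq\mathbb R^n$, set
$$y_k=\operatorname*{argmin}_{y\in V_k}\psi(y),\qquad x_k=x(y_k),\qquad r_k=\nabla\psi(y_k).$$
Start with $V_0=\{0\}$ and $V_1=\operatorname{span}\{b,Ax_0\}$. Starting from $k=1$, run $\lceil C\ell\rceil$ epochs of $T=\lceil C\ell/\sqrt\varepsilon\rceil$ iterations each. If $a$ is the first index of the epoch containing $k$, put
$$V_{k+1}=\operatorname{span}\{\,y_k,\ r_k,\ y_a,\ r_a+\dots+r_k\,\}.$$
Return the point with the smallest value of $F$ among the $x_k$ and their averages over each epoch.

After the initialization, each iteration needs only the two products $Ax_k$ and $A^\top r_k$. The action of $A^\top$ on $V_{k+1}$ is then known by linearity, so the search over this subspace, of dimension at most four, does not touch $A$.

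Since $r_k\perp V_k$, we have
$$b-Ax_k=y_k-r_k,\qquad y_k\perp r_k,\qquad h(x_k)+\tfrac12\|y_k\|^2=-\psi(y_k)\le F_\varepsilon^*.\tag{3}$$

### 3.2 Trajectory Containment

By (3), all iterates lie in $\{h\le F_\varepsilon^*\}$. We now place this random set inside a deterministic set on which $A$ is bounded. Let $S=\|b\|+4\sqrt\ell$, and note that $S\le e^\ell$ and $1/\varepsilon\le e^\ell$.

**Lemma 3 (Containment).** *There is a deterministic compact convex subset $\mathcal K$ of the unit ball such that, with probability at least $1-4e^{-2n\ell}$,*
$$\{h\le F_\varepsilon^*\}\subseteq\mathcal K\qquad\text{and}\qquad\sup_{x\in\mathcal K}\|Ax\|\le2S.\tag{4}$$

*Proof.* For a subset $\mathcal C$ of the unit ball, let $\omega(\mathcal C)=w(Q\mathcal C)/\sqrt n$. Apply Lemma 1 with $u=2\sqrt{n\ell}$, and use $\|M\|\le1$. Except with probability $2e^{-2n\ell}$,
$$\Big|\sup_{x\in\mathcal C}\langle e,Ax\rangle-\omega(\mathcal C)\Big|\le4\sqrt\ell\quad\text{for all unit }e.\tag{5}$$

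Let $\mathcal C_m=\{h\le m\}$. At $m=\min h$ this is the single point $x_0$, which has width zero. Define
$$m_*=\sup\{m\ge\min h:\ \omega(\mathcal C_m)\le S\},\qquad\mathcal K=\operatorname{cl}\{x\in\operatorname{dom}h:\ h(x)\le m_*\}.$$
If $m_*>\min h$, convexity shows that $\mathcal K$ is the closure of $\bigcup_{m<m_*}\mathcal C_m$. Thus $\omega(\mathcal K)\le S$ in all cases, by monotone convergence. Applying (5) to $\mathcal K$ proves the second part of (4).

The first part is trivial if $m_*=\infty$. Otherwise, take $m>m_*$ and apply (5) to $\mathcal C_m$. The compact convex set $A\mathcal C_m$ has support function at least $\|b\|$ in every unit direction, so it contains $b$. Hence $F_\varepsilon^*\le m$, except with probability $2e^{-2n\ell}$. Now let $m\downarrow m_*$. ∎

Define the restricted conjugate and the restricted dual by
$$\Phi(z)=\sup_{x\in\mathcal K}\{\langle z,x\rangle-h(x)\},\qquad\psi_{\mathcal K}(y)=\tfrac12\|y\|^2-\langle b,y\rangle+\Phi(A^\top y).$$
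The function $\Phi$ is deterministic, convex and $(1/\varepsilon)$-smooth, and its gradients lie in $\mathcal K$.

On the event (4), every $x_k$ lies in $\mathcal K$. Therefore $\psi_{\mathcal K}$ and $\psi$ have the same value and gradient at $y_k$, and **$y_k$ also minimizes $\psi_{\mathcal K}$ over $V_k$**. Moreover, (3) gives $\|y_k\|,\|r_k\|\le3S$. The algorithm never needs to know $\mathcal K$.

### 3.3 Smoothness Along Great Circles

Containment bounds the gradient of the restricted dual, but acceleration requires a bound on curvature. Along straight lines the curvature can be large. For example, take $M=0$, $Q=I$, $d\gg n$ and $g(x)=\sqrt{d/n}\,\|x\|$. Where $\|A^\top y\|$ slightly exceeds $\sqrt{d/n}$, the radial second derivative of $\psi$ is of order $d/(n\varepsilon)$.

The next theorem shows that this obstruction disappears on spheres. Dvoretzky's theorem says that a convex function is nearly constant on the spheres of a random subspace. Here we control its second differences on those spheres.

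**Theorem 2 (Smoothness Along Great Circles).** *Outside an event of probability $e^{-2n\ell}$, the following holds whenever (4) does. Let $y\perp y'$ be any vectors with $\|y\|=\|y'\|=t\le3S$, and put $y(s)=y\cos s+y'\sin s$. Then, for all $\theta\in[0,1]$,*
$$\psi_{\mathcal K}(y(\theta))+\psi_{\mathcal K}(y(-\theta))-2\psi_{\mathcal K}(y)\le C\theta^2\Big(\frac{\ell t^2}{\varepsilon}+St\Big)+e^{-5\ell}.$$

The proof is given in Appendix A. Per unit arc length, the curvature is of order $\ell/\varepsilon+S/t$, in place of $\|A\|^2/\varepsilon$. This suffices for our method, because the gradient $r_k$ is always tangent to the sphere through $y_k$.

### 3.4 Proof of Theorem 1

We work on the events of Lemma 3 and Theorem 2, and on one further event defined in Step 1. Write
$$t_k=\|y_k\|,\qquad\delta_k=\psi(0)-\psi(y_k),\qquad\Gamma_k=\psi(y_k)-\psi(y^*).$$
Since $y_k\in V_{k+1}$, the sequence $\delta_k$ is nondecreasing and $\Gamma_k$ is nonincreasing. For the analysis, we run one iteration beyond the last epoch.

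*Step 1: The first iterate.* Choose a unit vector $q$ with $Qx_0\in\operatorname{span}\{q\}$. The space $V_1$ is determined by $Gq$, and $x_1$ is determined by $Gq$ and $\Pi_{V_1}G$. Given these, the block $\Pi_{V_1}^\perp G(I-qq^\top)$ is standard Gaussian. Also $r_1=\Pi_{V_1}^\perp A(x_1-x_0)$, because $b$ and $Ax_0$ lie in $V_1$. Bound the contributions of $M$, of $Gq$ and of this block separately. Except with probability $2e^{-2n\ell}$,
$$\|r_1\|\le7\sqrt\ell\,\|x_1-x_0\|\le14\sqrt\ell.\tag{6}$$
The total failure probability is at most $7e^{-2n\ell}\le e^{-n\ell}$. The rest of the proof is deterministic.

Suppose that $F(\hat x)>F(x^\circ)+\varepsilon$ for some admissible $x^\circ$. Then every candidate output $x$ satisfies
$$F_\varepsilon(x)>F_\varepsilon(x^\circ)+\varepsilon/2\ge F_\varepsilon^*+\varepsilon/2.\tag{7}$$
By (2), $\|r_k\|^2>\varepsilon$ in all epochs. By (3), the strong convexity of $h$, and (6),
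$$\delta_1\ge h(x_1)-h(x_0)\ge\tfrac\varepsilon2\|x_1-x_0\|^2\ge\frac{\varepsilon^2}{C\ell}.\tag{8}$$
In particular, $t_k>0$ for $k\ge1$.

Next, (1), (2) and (7) give
$$\|A(x^\circ-x_\varepsilon)\|^2\le2\big(F_\varepsilon(x_1)-F_\varepsilon^*\big)\le\|r_1\|^2,\qquad\|y_k-y^*\|^2\le2\Gamma_1\le\|r_1\|^2.$$
Since $y^*=b-Ax_\varepsilon$ and $\|Ax^\circ\|\le1$, it follows that $\|y_k-b\|\le C\sqrt\ell$. Hence
$$S\le t_k+C\sqrt\ell\qquad(k\ge1).\tag{9}$$

*Step 2: A restricted descent inequality.* Apply Theorem 2 with $y=y_k$ and $y'=-t_kr_k/\|r_k\|$. This circle lies in $V_{k+1}$. Convexity gives
$$\psi_{\mathcal K}(y(-\theta))\ge\psi(y_k)+t_k\|r_k\|\sin\theta.$$
With $B=C(\ell t_k^2/\varepsilon+St_k)$, we obtain
$$\psi(y_{k+1})\le\psi_{\mathcal K}(y(\theta))\le\psi(y_k)-\tfrac12t_k\|r_k\|\theta+B\theta^2+e^{-5\ell}.$$
Take $\theta=t_k\|r_k\|/(4B)$, which is at most one because $\|r_k\|\le3S$. Then
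$$\delta_{k+1}-\delta_k\ge\frac{\|r_k\|^2}{C(\ell/\varepsilon+S/t_k)}-e^{-5\ell}.\tag{10}$$

We bound $S/t_k$ in two cases.

- If $t_k\ge\sqrt\ell$, then $S/t_k\le C$ by (9).
- If $t_k<\sqrt\ell$, then $S\le C\sqrt\ell$. Convexity at the origin gives $\delta_k\le\|r_0\|t_k\le3St_k$, so $S/t_k\le C\ell/\delta_k$.

In both cases, (8) shows that the first term on the right of (10) is at least $\varepsilon^3/(C\ell^2)\ge2e^{-5\ell}$. We may therefore drop the error term, after doubling $C$.

*Step 3: Summing the gradients.* Call $k$ *exceptional* if $t_k<\sqrt\ell$ and $\delta_k<\varepsilon$. For every other $k$, Step 2 gives
$$\|r_k\|^2\le\frac{C\ell}{\varepsilon}(\delta_{k+1}-\delta_k).$$

For exceptional $k$, it gives $\delta_{k+1}\ge\delta_k(1+\|r_k\|^2/(C\ell))$. We also have $\|r_k\|^2\le9S^2\le C\ell$. Hence
$$\|r_k\|^2\le C\ell\min\{1,\ \log(\delta_{k+1}/\delta_k)\}.$$
At most one exceptional index has $\delta_{k+1}\ge\varepsilon$. By (8), the exceptional indices contribute at most $C\ell(1+\log_+(\varepsilon/\delta_1))\le C\ell^2$ in total. For an epoch beginning at $a$, we conclude that
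$$\sum_{k=a}^{a+T-1}\|r_k\|^2\le\frac{C\ell^2}{\varepsilon}(\Gamma_a+\varepsilon).\tag{11}$$
The constant here does not depend on $T$.

*Step 4: Acceleration.* Let $\bar x,\bar y,\bar r$ denote averages over this epoch. Each $r_k$ is orthogonal to the sum of the earlier gradients in the epoch. If the constant in $T$ is large enough, (11) therefore yields
$$\|\bar r\|^2=T^{-2}\sum_k\|r_k\|^2\le\frac{\Gamma_a+\varepsilon}{100}.$$
Each $r_k$ is also orthogonal to $y_k$ and $y_a$. Thus $\Gamma_k\le\langle r_k,y_k-y^*\rangle=\langle r_k,y_a-y^*\rangle$. Averaging gives
$$\Gamma_{a+T}\le\|\bar r\|\sqrt{2\Gamma_a}\le\tfrac14(\Gamma_a+\varepsilon).$$
Since $\Gamma_1\le C\ell$, one of the first $C\ell$ epochs has $\Gamma_a\le\varepsilon$.

In that epoch, $\|\bar r\|^2\le\varepsilon/50$ and $\|\bar y-y_a\|\le2\sqrt{2\varepsilon}$. By (3), convexity, and $\bar r\perp y_a$,
$$F_\varepsilon(\bar x)=h(\bar x)+\tfrac12\|\bar y-\bar r\|^2\le F_\varepsilon^*-\langle\bar y-y_a,\bar r\rangle+\tfrac12\|\bar r\|^2\le F_\varepsilon^*+0.41\,\varepsilon.$$
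This contradicts (7) and completes the proof. ∎

### 3.5 The Effective Condition Number, and Optimality

Chaudhry, Monod and Yano measure difficulty by the ratio of a restricted smoothness constant to a restricted growth constant. We now show that the numerator can always be taken to be $\Lambda$, up to logarithms, and that only the square root of the ratio is paid.

Fix a deterministic starting point $c_0\in\operatorname{dom}g$. We say that $F$ has *restricted quadratic growth* with constant $\nu$ if its set $\mathcal X^*$ of minimizers is nonempty and
$$F(x)-F^*\ge\tfrac\nu2\operatorname{dist}(x,\mathcal X^*)^2\quad\text{whenever }F(x)\le F(c_0).\tag{12}$$
The restricted Polyak–Łojasiewicz inequality on this sublevel set implies (12); see Chaudhry, Monod and Yano (2026, Appendix A).

**Theorem 3 (Population Condition Number).** *Let Assumption 1 hold. Fix $\nu>0$ and $0<\tau\le\Delta/2$, and put $\kappa=1+\Lambda/\nu$. There is an algorithm for which the following holds with probability at least $1-ne^{-n/2}$. If (12) holds and $F(c_0)-F^*\le\Delta$, then it finds $x$ with $F(x)-F^*\le\tau$ using at most*
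$$C\sqrt\kappa\,\log\frac\Delta\tau\,\log^2\frac{\kappa(\Delta+\|Ac_0-b\|^2)}{\tau}$$
*products.*

*Proof.* Let $\Delta_j=2^{-j}\Delta$. Suppose we have computed $c_j$ and $Ac_j$, with $F(c_j)\le\min\{F(c_0),F^*+\Delta_j\}$. Let $U$ be the span of all vectors to which $A^\top$ has been applied. Then $\Pi_UA$ is known, and
$$F(c_j+x)=\tfrac12\|\Pi_U^\perp Ax-b'\|^2+g'(x),$$
where
$$b'=\Pi_U^\perp(b-Ac_j),\qquad g'(x)=g(c_j+x)+\tfrac12\|\Pi_U(A(c_j+x)-b)\|^2.$$
By Lemma 2, this problem conditionally satisfies Assumption 1 with constant $17\Lambda$.

By (12) and (1), the minimizer $x^*$ nearest to $c_j$ satisfies $\|x^*-c_j\|^2\le2\Delta_j/\nu$ and $\|A(x^*-c_j)\|^2\le2\Delta_j$. Apply Theorem 1 with $R^2=2\kappa\Delta_j/\Lambda$ and $\varepsilon=1/(68\kappa)$. It returns a point with gap at most $\Delta_j/2$. Let $c_{j+1}$ be the better of this point and $c_j$.

By (1), $\|b'\|\le\|Ac_0-b\|+2\sqrt{2\Delta}$. This bounds $\ell$ and gives the stated count.

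If the count would exceed $n/2$, we instead read $A$ with $n$ further products and solve the problem directly. This at most triples the cost. There are thus at most $n/2$ restarts, and each fails with probability at most $2e^{-n/2}$. ∎

Assumption 1 includes all deterministic matrices, so the exponent in Theorem 1 is optimal by Nemirovsky (1992). It remains optimal for purely random data.

**Proposition 1 (Lower Bound).** *There is $c>0$ such that the following holds for all large $n$. Let $A\in\mathbb R^{n\times n}$ have independent $N(0,1/n)$ entries, let $b\sim N(0,n^{-2}I)$ be independent of $A$, and let $g=0$. Then $\|x^*\|,\|Ax^*\|\le1/c$ with probability at least $0.9$. However, every algorithm using at most $cn$ products has $F(\hat x)-F^*>c/n^2$ with probability at least $1/2$.*

Here $\Lambda=1$, and taking $n\asymp\varepsilon^{-1/2}$ matches Theorem 1 up to logarithms. The proof is in Appendix B. Braverman, Hazan, Simchowitz and Woodworth (2020) prove closely related bounds using Wishart matrices.

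## 4 Case Studies and Extensions

In this section, $\tau$ denotes an absolute accuracy. As usual, upper bounds on the norms appearing in a complexity estimate are supplied to the algorithm.

### 4.1 Regularized Regression

Let $X$ have independent $N(0,\Sigma)$ rows, and let $Y=X\beta^\natural+\xi$, where the noise $\xi$ is independent of $X$ and otherwise arbitrary. Consider
$$\min_\beta\ \frac1{2n}\|Y-X\beta\|^2+g(\beta),$$
with $g$ convex and minimized at the origin.

Set $A=X/\sqrt n$ and $b=Y/\sqrt n$. After conditioning on $\xi$ and applying Lemma 2 to $A\beta^\natural$, Assumption 1 holds with $\Lambda=17\|\Sigma\|$. By (1) at the origin, a minimizer $\hat\beta$ satisfies $\|A\hat\beta\|\le\|b\|$. Theorem 1 thus reaches accuracy $\tau$ with
$$\tilde O\left(1+\sqrt{\frac{\|\Sigma\|\,\|\hat\beta\|^2+\|Y\|^2/n}{\tau}}\right)$$
products.

This covers the LASSO, total variation, sorted $\ell_1$ penalties and the nuclear norm, at every regularization level and on both sides of the recovery threshold. For trace regression on $p\times p$ matrices with $n=rp$ isotropic measurements, it removes a factor $\sqrt{p/r}$ from the accelerated proximal gradient bound.

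### 4.2 Support Vector Machines

Duality gives a different gain when there are many more samples than features. Consider $N$ labeled points $(v_i,\sigma_i)\in\mathbb R^p\times\{\pm1\}$, where the vectors $\sigma_iv_i\sim N(m,I_p)$ are independent and $m$ is arbitrary. Let $A$ have columns $\sigma_iv_i/\sqrt N$, and let $u_0=\mathbf 1/\sqrt N$. Use the average hinge loss and the penalty $\frac\lambda2\|\cdot\|^2$. The dual problem, multiplied by $\lambda$, is
$$\min_{0\le u\le u_0}\ \tfrac12\|Au\|^2-\lambda\langle u_0,u\rangle.$$

Compute $a=Au_0$ and $A^\top a$. The objective becomes $\frac12\|A'u\|^2+g'(u)$, where $A'=\Pi_a^\perp A$ and $g'$ is known. Since $A'=N^{-1/2}\Pi_a^\perp G\Pi_{u_0}^\perp$, this problem conditionally satisfies Assumption 1 with $\Lambda=p/N$.

Let $u_1$ minimize $g'$. Comparing objective values gives $\|A'u^*\|\le\|A'u_1\|$, and the right side is at most $2\sqrt{p/N}$ with probability $1-Ce^{-cp}$. We may therefore take $R=2$. Dual accuracy $\tau$ then costs
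$$\tilde O\Big(1+\sqrt{\frac{p}{N\lambda\tau}}\Big)$$
full-batch passes. The usual accelerated bound is of order $(\lambda\tau)^{-1/2}$ for bounded $m$, whereas this count *decreases* with the sample size. It matches the number of passes of accelerated dual coordinate ascent (Shalev-Shwartz and Zhang, 2016), using only matrix–vector products.

### 4.3 General Losses and Constraints

Because Assumption 1 allows an arbitrary mean and an arbitrary regularizer, least squares contains the general case.

**Corollary 1 (General Convex Losses).** *Let Assumption 1 hold, and let $f$ be a deterministic proper closed convex function. Let $x^*$ minimize $f(Ax)+g(x)$, with value $F^*$. Fix $E,D,\tau>0$. Each statement below holds with probability at least $1-e^{-n}$, whenever $\Lambda\|x^*\|^2+\|Ax^*\|^2\le E^2$.*

1. *If $f$ is $\beta$-smooth, accuracy $\tau$ is reached with $\tilde O(1+E\sqrt{\beta/\tau})$ products.*
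2. *Suppose some $y^*\in\partial f(Ax^*)$ satisfies $-A^\top y^*\in\partial g(x^*)$ and $\|y^*\|\le D$. Then $\tilde O(1+DE/\tau)$ products suffice to find $x,z$ with*
$$f(z)+g(x)\le F^*+\tau,\qquad\|Ax-z\|\le3\tau/D.$$

*Proof.* The matrix $\tilde A=[A,-\sqrt\Lambda I]$ satisfies Assumption 1 with constant $2\Lambda$. We apply Theorem 1 to it with $R^2=E^2/\Lambda$.

For part 1, write $f(u)=\min_z\{f_0(z)+\frac\beta2\|u-z\|^2\}$, where $f_0$ is the conjugate of the convex function $f^*-\|\cdot\|^2/(2\beta)$. Put $z_0=-\nabla f(0)/\beta$ and $z=z_0+\sqrt\Lambda\,\zeta$. The problem becomes
$$\min_{x,\zeta}\ \tfrac\beta2\|\tilde A(x,\zeta)-z_0\|^2+f_0(z)+g(x).$$
It is solved by $x^*$ and $z^*=Ax^*-\nabla f(Ax^*)/\beta$. Both $\nabla f/\beta$ and $I-\nabla f/\beta$ are nonexpansive, so $\|\tilde A(x^*,\zeta^*)\|$ and $\|z^*-z_0\|$ are at most $\|Ax^*\|$. This solution is therefore admissible in Theorem 1.

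For part 2, put $z=\sqrt\Lambda\,\zeta$ and minimize $f(z)+g(x)+\frac{D^2}{2\tau}\|Ax-z\|^2$. Comparing with the admissible point $(x^*,Ax^*)$, Theorem 1 makes this objective at most $F^*+\tau$ within the stated count. The subgradient inequalities give $f(z)+g(x)\ge F^*-D\|Ax-z\|$. Thus $s=D\|Ax-z\|/\tau$ satisfies $s^2/2-s\le1$, and $s<3$. ∎

Part 2 covers every $D$-Lipschitz loss. Taking $f$ to be the indicator of a point, it also covers minimum-norm interpolation in any norm, and linear, semidefinite and other conic programs with Gaussian equality constraints. In each case we recover the classical rate, with $E$ in place of $\|A\|\,\|x^*\|$.

## 5 Discussion

For Gaussian data, restricted smoothness requires no structure in the solution. It follows from convexity and from a suitable choice of trajectory. Approaching the optimal value from below keeps the iterates in a set of small width, and searching along rays removes the one direction in which the ambient dimension is still felt.

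The results have limits, which suggest further questions.

- **Inexact Searches.** We count matrix–vector products and assume that the subspace searches are exact. Each search in Theorem 1 is a strongly convex problem in at most four variables, but we have not tracked the errors of an approximate solver.
- **Memory.** The restarts in Theorem 3 retain all earlier products with $A^\top$, which enlarges the subproblems. We do not know whether bounded memory gives the same guarantee.
- **Logarithmic Factors.** A factor $\log^2(1/\varepsilon)$ separates Theorem 1 from Proposition 1. Part of it comes from controlling all great circles, although the method uses only a few.
- **Non-Gaussian Designs.** The proof uses rotation invariance across samples. For other independent entries, the law of $A^\top y$ depends on more than $\|y\|$, and there may be several badly curved directions.

## References

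Agarwal, A., Negahban, S. and Wainwright, M. (2012). Fast global convergence of gradient methods for high-dimensional statistical recovery. *Ann. Statist.* 40.

Bayati, M. and Montanari, A. (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory* 57.

Beck, A. and Teboulle, M. (2009). A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2.

Berthier, R., Montanari, A. and Nguyen, P.-M. (2020). State evolution for approximate message passing with non-separable functions. *Inf. Inference* 9.

Bolthausen, E. (2014). An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.* 325.

Braverman, M., Hazan, E., Simchowitz, M. and Woodworth, B. (2020). The gradient complexity of linear regression. *COLT*.

Chambolle, A. and Pock, T. (2011). A first-order primal-dual algorithm for convex problems with applications to imaging. *J. Math. Imaging Vision* 40.

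Chaudhry, F., Monod, A. and Yano, K. (2026). Trajectory-restricted optimization conditions and geometry-aware linear convergence. arXiv:2604.17067.

Edelman, A. (1988). Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.* 9.

Fercoq, O. and Richtárik, P. (2015). Accelerated, parallel, and proximal coordinate descent. *SIAM J. Optim.* 25.

Gordon, Y. (1985). Some inequalities for Gaussian processes and applications. *Israel J. Math.* 50.

Jaggi, M. (2013). Revisiting Frank–Wolfe: projection-free sparse convex optimization. *ICML*.

McCoy, M. and Tropp, J. (2014). From Steiner formulas for cones to concentration of intrinsic volumes. *Discrete Comput. Geom.* 51.

Narkiss, G. and Zibulevsky, M. (2005). Sequential subspace optimization method for large-scale unconstrained problems. Technical report, Technion.

Nemirovski, A. (1982). Orth-method for smooth convex optimization. *Izvestia AN SSSR, Tekhnicheskaya Kibernetika* 2.

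Nemirovsky, A. (1992). Information-based complexity of linear operator equations. *J. Complexity* 8.

Nesterov, Y. (2005). Smooth minimization of non-smooth functions. *Math. Program.* 103.

Oymak, S., Recht, B. and Soltanolkotabi, M. (2018). Sharp time–data tradeoffs for linear inverse problems. *IEEE Trans. Inform. Theory* 64.

Pedregosa, F. and Scieur, D. (2020). Acceleration through spectral density estimation. *ICML*.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Math.* 1206.

Shalev-Shwartz, S. and Zhang, T. (2016). Accelerated proximal stochastic dual coordinate ascent for regularized loss minimization. *Math. Program.* 155.

Xiao, L. and Zhang, T. (2013). A proximal-gradient homotopy method for the sparse least-squares problem. *SIAM J. Optim.* 23.

## Appendix A. Proof of Theorem 2

The key estimate bounds the Hessian of a convex function at a Gaussian point by first-order quantities, with no dependence on the dimension.

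**Lemma 4 (Exponential Hessian Inequality).** *Let $H:\mathbb R^d\to\mathbb R$ be convex and $\rho$-smooth, and let $Z,Z'$ be independent standard Gaussian vectors. Define, almost surely,*
$$\Xi(Z,Z')=\langle Z',\nabla^2H(Z)Z'\rangle-2\langle Z,\nabla H(Z)\rangle-\|\nabla H(Z)\|^2/\rho.$$
*Then $\mathbb E\exp(\Xi/(4\rho))\le1$.*

*Proof.* Put $P=\nabla H/\rho$. Its Jacobian $J$ exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq I$. The map $z\mapsto z+P(z)$ is Lipschitz and injective. Applying the area formula to the Gaussian density gives
$$\mathbb E\Big[\det(I+J)\,e^{-\langle Z,P\rangle-\|P\|^2/2}\Big]\le1,\tag{13}$$
where $P$ and $J$ are evaluated at $Z$. Since $(1-s/2)(1+s)\ge1$ on $[0,1]$,
$$\mathbb E_{Z'}\,e^{\langle Z',JZ'\rangle/4}=\det(I-J/2)^{-1/2}\le\det(I+J)^{1/2}.$$
Hence $\mathbb E_{Z'}\exp(\Xi/(4\rho))$ is at most the square root of the integrand in (13). Jensen's inequality finishes the proof. ∎

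We now prove Theorem 2. The term $\frac12\|y\|^2$ is constant on the circle, and the term $-\langle b,y\rangle$ contributes at most $\theta^2St$. It suffices to treat $\varphi(y)=\Phi(A^\top y)$.

*Step 1: A fixed circle, with the mean frozen.* Fix orthonormal vectors $e,e'$, a radius $t>0$ and an angle $\theta\in(0,1]$. Let $y=te$ and $y'=te'$. Define
$$Z_s=G^\top(e\cos s+e'\sin s),\qquad H(\zeta)=\Phi\big(M^\top y+tn^{-1/2}Q^\top\zeta\big).$$
For each $s$, the vectors $Z_s$ and $\dot Z_s$ are independent standard Gaussians. The function $H$ is deterministic and convex, with $\|\nabla H\|\le t/\sqrt n$. It is $t^2/(n\varepsilon)$-smooth, and hence $\rho$-smooth for
$$\rho=\frac1n\Big(\frac{t^2}\varepsilon+\frac t{\sqrt\ell}\Big).$$
This choice ensures $\|\nabla H\|^2/\rho\le\sqrt\ell\,t\le St$.

Let
$$\bar\Xi=\theta^{-2}\int_{-\theta}^\theta(\theta-|s|)\,\Xi(Z_s,\dot Z_s)\,ds.$$
The weight integrates to one, so Jensen's inequality and Lemma 4 give $\mathbb E\exp(\bar\Xi/(4\rho))\le1$. By Markov's inequality, except with probability $e^{-50n\ell}$,
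$$\bar\Xi\le200\,n\ell\rho\le200\,(\ell t^2/\varepsilon+St).\tag{14}$$

The function $s\mapsto H(Z_s)$ has a Lipschitz derivative. By Fubini's theorem, almost surely $\nabla H$ is differentiable at $Z_s$ for almost every $s$. At such $s$, since $\ddot Z_s=-Z_s$,
$$\frac{d^2}{ds^2}H(Z_s)=\Xi(Z_s,\dot Z_s)+\langle Z_s,\nabla H(Z_s)\rangle+\|\nabla H(Z_s)\|^2/\rho.$$
Here $\langle Z_s,\nabla H(Z_s)\rangle=\langle y(s),(A-M)x\rangle$ for some $x\in\mathcal K$. On the event (4), its absolute value is at most $3St$. Integrating against $\theta-|s|$, we find that (4) and (14) imply
$$H(Z_\theta)+H(Z_{-\theta})-2H(Z_0)\le C\theta^2(\ell t^2/\varepsilon+St).\tag{15}$$

*Step 2: Restoring the mean.* Let $x=\nabla\Phi(A^\top y)$, and consider the Bregman divergence
$$\mathcal D(z)=\Phi(z)-\Phi(A^\top y)-\langle x,z-A^\top y\rangle.$$
It is nonnegative and $(1/\varepsilon)$-smooth, so $\varepsilon\|\nabla\mathcal D\|^2/2\le\mathcal D$. Consequently,
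$$\mathcal D(z+u)\le\mathcal D(z)+\langle\nabla\mathcal D(z),u\rangle+\frac{\|u\|^2}{2\varepsilon}\le2\mathcal D(z)+\frac{\|u\|^2}\varepsilon.\tag{16}$$

Put $z_\pm=M^\top y+tn^{-1/2}Q^\top Z_{\pm\theta}$. The sum $\mathcal D(z_+)+\mathcal D(z_-)$ equals the left side of (15) plus $2(1-\cos\theta)\langle Z_0,\nabla H(Z_0)\rangle$. It therefore obeys the bound in (15), with a larger constant.

Moreover, $\|A^\top y(\pm\theta)-z_\pm\|=\|M^\top(y(\pm\theta)-y)\|\le t\theta$. By (16) and (4),
$$\begin{aligned}\varphi(y(\theta))+\varphi(y(-\theta))-2\varphi(y)&=\mathcal D(A^\top y(\theta))+\mathcal D(A^\top y(-\theta))-2(1-\cos\theta)\langle y,Ax\rangle\\&\le C\theta^2(\ell t^2/\varepsilon+St).\end{aligned}\tag{17}$$
This inequality is trivial when $t=0$ or $\theta=0$.

*Step 3: All circles.* The admissible parameters $(e,e',t,\theta)$ lie in a ball of radius $4e^\ell$ in $\mathbb R^{2n+2}$. They have a deterministic $e^{-10\ell}$-net, consisting of admissible parameters, with at most $e^{48n\ell}$ points. Thus (14) holds at every point of the net, except with probability $e^{-2n\ell}$.

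On the event (4), $\varphi$ is $2S$-Lipschitz. Both sides of (17) are then Lipschitz in the parameters, with constant at most $C\ell S^2/\varepsilon\le C\ell e^{3\ell}$. Passing from the net to arbitrary parameters costs at most $C\ell e^{-7\ell}\le e^{-5\ell}$. ∎

## Appendix B. Proof of Proposition 1

We use the bound $\mathbb P(\sigma_{\min}\le s/\sqrt m)\le Cs$ for an $m\times m$ standard Gaussian matrix (Edelman, 1988).

*Step 1: Reduction to finding a near-null vector.* The $n\times(n+1)$ matrix $\tilde A=[A,\sqrt n\,b]$ has independent $N(0,1/n)$ entries. Its kernel is a uniformly random line, spanned by $(x^*,-n^{-1/2})$. For a small absolute constant $c_1$, with probability at least $0.9$,
$$c_1\le\|x^*\|\le1/c_1,\qquad\|b\|\le1,\qquad\sigma_{\min}(A)\ge c_1/n.$$

On this event, $F(\hat x)\le c/n^2$ implies $\|\hat x-x^*\|\le\sqrt{2c}/c_1\le c_1/2$ when $c$ is small. The vector $u=(\hat x,-n^{-1/2})$ then satisfies
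$$\|\tilde Au\|\le C\sqrt c\,\|u\|/n.\tag{18}$$
We count reading $b$ and evaluating $\tilde Au$ as two further products. It suffices to show that an algorithm with $cn+2$ products achieves (18) with probability at most $C\sqrt c$.

*Step 2: Simulation by a square matrix.* Let $B$ be $(n+1)\times(n+1)$, with independent $N(0,1/n)$ entries. We answer the algorithm's queries using $B$. Let $\mathcal E\subseteq\mathbb R^n$ be the span of all inputs to $\tilde A^\top$ and all outputs of $\tilde A$ so far. We maintain a linear isometry $\iota:\mathcal E\to\mathbb R^{n+1}$.

- For a query $\tilde A^\top y$, extend $\iota$ to include $y$, and answer $B^\top\iota y$.
- For a query $\tilde Ax$, write $Bx=\iota v+v'$ with $v'\perp\iota\mathcal E$. Choose a uniformly random unit vector $\xi\perp\mathcal E$, and answer $v+\|v'\|\xi$. If $v'\ne0$, set $\iota\xi=v'/\|v'\|$.

In both the real and the simulated experiment, the unexplored block of the matrix is conditionally Gaussian, as in Lemma 2. Given the past, the two answers therefore have the same law, with one exception. For a query $\tilde Ax$, the length of the component orthogonal to $\mathcal E$ is a multiple of $\chi_{n-\dim\mathcal E}$ in the real experiment, and the same multiple of $\chi_{n+1-\dim\mathcal E}$ in the simulation.

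Since $\dim\mathcal E\le n/2$, the Kullback–Leibler divergence between these two laws is at most $C/n$. By the chain rule and Pinsker's inequality, the two transcripts differ by at most $C\sqrt c$ in total variation.

In the simulation, the answer to the query $u$ has norm $\|Bu\|\ge\sigma_{\min}(B)\|u\|$. It satisfies (18) with probability at most $C\sqrt c$. Taking $c$ small completes the proof. ∎
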